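# Matrix algebras in limited memory BFGS methods: the Gilbert–Lemaréchal scaling can fail on strongly convex functions with exact line searches

Claude

*Autonomous unpublished manuscript*

**Summary.** The initial matrix of the limited memory $BFGS$ method can be learned in a matrix algebra $\mathcal L$: the previous one is rescaled, updated by the $BFGS$ formula and projected onto $\mathcal L$. For diagonal matrices this is the method of Gilbert and Lemaréchal, on which the code M1QN3 is based. We prove that, with exact line searches, it is not globally convergent. Let the memory be any $m\ge1$, let $n\ge16m+12$, and let $\mathcal L$ be the algebra diagonalized by a unitary transform, with a real basis. Then there are a $C^\infty$ strongly convex function and a starting point from which the method, with its standard initialization, converges to a nonstationary point. The function is quadratic near that point, and every step satisfies the Wolfe conditions. As a complement, an unscaled variant is shown to converge linearly on smooth strongly convex functions, at a rate governed by the best preconditioner in $\mathcal L$.

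*Mathematics Subject Classification:* 65K10, 90C53

## 1 Introduction

This paper concerns quasi-Newton methods for minimizing $f:\mathbb R^n\to\mathbb R$ when an $n\times n$ matrix cannot be stored.

There are two standard ways to compress the $BFGS$ matrix. The $L$-$BFGS$ method [9] keeps the last $m$ difference pairs and applies them to a simple initial matrix. The $\mathcal LQN$ methods of Di Fiore, Fanelli, Lepore and Zellini [4] keep the best least squares fit of the whole approximation in an algebra $\mathcal L$.

The two ideas can be combined by letting an $\mathcal LQN$ recursion supply the initial matrix of $L$-$BFGS$. For the diagonal algebra this was done by Gilbert and Lemaréchal [5]. They recommended multiplying the diagonal matrix by the Oren–Spedicato factor [11] before each update. Their formula is used in M1QN3 and in variational data assimilation [14]. Related diagonal updates are studied in [7].

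The known convergence theory does not cover this method. The theorem of Liu and Nocedal [9] for strongly convex functions *assumes* that the initial matrices and their inverses are bounded. The theorem of [4], which extends Powell's [13], needs no such assumption, because the fit preserves the trace and does not decrease the determinant. It allows neither the stored pairs nor the rescaling, however. The question is therefore whether the learned initial matrices control themselves, as the $BFGS$ matrices do.

Our main result, Theorem 2.1, shows that they do not. For every memory $m\ge1$, in every dimension $n\ge16m+12$, and for every algebra covered by the convergence theorem of [4], the method with exact line searches can converge to a nonstationary point of a $C^\infty$ strongly convex function. One variable is frozen: the curvature assigned to it grows geometrically, although its true curvature is constant.

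The well known counterexamples for $BFGS$ [3], [10] are nonconvex, and the recent one for $DFP$ [8] concerns inexact line searches. On smooth strongly convex functions with exact line searches, both methods converge [12], [13]. I know of no earlier counterexample for the method of [5]. The present one uses a special starting point, and it does not treat line searches that accept the unit step whenever possible (see Sect. 6).

The construction uses three earlier ideas:

- conjugate gradients need not terminate on a quadratic if the first direction is nonstandard [2];
- one can prescribe self-similar iterates and interpolate a function afterwards [3], [10];
- decaying solutions of a recurrence can be found in a weighted sequence space, as in Perron's construction of stable manifolds.

Section 3 builds a slowly converging run that no memory of length $m$ can accelerate. Section 4 attaches the frozen variable to it. Section 5 proves a complementary convergence theorem for unscaled recursions, by the technique of Byrd and Nocedal [1]. For skew-circulant matrices of even order, the two theorems together show that the scaling factor alone is responsible for the failure.

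## 2 A limited memory scheme with initial matrices in an algebra

In this section we define the method, state the main theorem, and reduce it to a diagonal model.

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and abbreviate "real symmetric positive definite" to *pd*. The $BFGS$ update is

$$\Phi(B,s,y)=B+\frac{yy^T}{y^Ts}-\frac{Bss^TB}{s^TBs}.\tag{2.1}$$

Let $\Phi_{j,k}(B)$ be the result of updating $B$ with the pairs $(s_j,y_j),\dots,(s_{k-1},y_{k-1})$, in this order. Put $k_-=\max(0,k-m)$.

As in [4], $\mathcal L$ is the set of all matrices diagonalized by a fixed unitary matrix, and we assume that it is spanned by real matrices. Diagonal, circulant, skew-circulant and Hartley algebras are examples.

Complex conjugation permutes the rank one orthogonal projections in $\mathcal L$. Summing over its orbits gives real orthogonal projections $\Pi_i$, of rank 1 or 2, with $\sum\Pi_i=I$. The best fit in $\mathcal L$ to a real symmetric $B$, in the Frobenius norm, is

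$$\mathcal L_B=\sum_i\frac{\operatorname{tr}(\Pi_iB)}{\operatorname{rank}\Pi_i}\,\Pi_i.\tag{2.2}$$

The method is the following instance of the secant scheme of [4]:

$$\begin{array}{l}x_0\in\mathbb R^n,\quad D_0=I.\quad\text{For }k=0,1,\dots:\\[2pt]
\left\{\begin{array}{l}B_k=\Phi_{k_-,k}(D_k)\\ x_{k+1}=x_k-\lambda_kB_k^{-1}g_k\\ \gamma_k=y_k^TD_k^{-1}y_k\,/\,y_k^Ts_k\\ D_{k+1}=\mathcal L_{\Phi(\gamma_kD_k,\,s_k,\,y_k)}.\end{array}\right.\end{array}\tag{2.3}$$

The Wolfe conditions, called $AG$ conditions in [4], are

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k,\qquad0<c_1<c_2<1.\tag{2.4}$$

**Theorem 2.1.** *Let $m\ge1$, $n\ge16m+12$, and let $\mathcal L$ be as above. There exist $f\in C^\infty(\mathbb R^n)$, with $\mu I\preceq\nabla^2f\preceq MI$ everywhere for some $0<\mu\le M$, and a point $x_0$, such that algorithm (2.3) with exact line searches has the following properties.*

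*(i) The iterates converge to a point $x_\infty$ with $\nabla f(x_\infty)\neq0$.*

*(ii) The function $f$ is quadratic on an open convex set containing $x_\infty$ and the minimizer.*

*(iii) Every step satisfies (2.4) whenever $c_1\le1/2$.*

Denote components and diagonal entries by superscripts. For the diagonal algebra, the last line of (2.3) is the formula of [5], which can be written

$$D_{k+1}^{(i)}=\gamma_kD_k^{(i)}(1+q_i-p_i),\qquad p_i=\frac{D_k^{(i)}(s_k^{(i)})^2}{s_k^TD_ks_k},\quad q_i=\frac{(y_k^{(i)})^2/D_k^{(i)}}{y_k^TD_k^{-1}y_k}.\tag{2.5}$$

This form shows the mechanism. Both $p$ and $q$ are probability vectors, so $\prod_i(1+q_i-p_i)<1$ unless $p=q$. To keep the entries of the active variables at a fixed size, the factors $\gamma_k$ must compensate for this loss. They then also inflate the entry of any idle variable.

We call *model algorithm* the diagonal method with (2.5) replaced by

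$$D_{k+1}^{(i)}=\gamma_kD_k^{(i)}\Big(1+\frac{q_i-p_i}4\Big).\tag{2.6}$$

**Proposition 2.2.** *It suffices to prove the conclusions of Theorem 2.1 for the model algorithm in dimension $N=4m+3$, with some positive diagonal initial matrix.*

*Proof.* A diagonal change of variables leaves $p$, $q$ and $\gamma_k$ unchanged and commutes with $\Phi$. Hence the initial matrix of the model can be made equal to $I$.

Pair the rank one projections $\Pi_i$ with each other. Since $\lfloor n/2\rfloor\ge2N$, we can form $N$ disjoint groups of projections, each of total rank 4. In the range of the $j$th group choose a unit vector $w_j$ with $\|\Pi w_j\|^2=\frac14\operatorname{rank}\Pi$ for each member $\Pi$ of the group. Put $W=[w_1\cdots w_N]$.

By (2.2), the fit of $(Wz)(Wz)^T$ acts on the range of group $j$ as the scalar $(z^{(j)})^2/4$. Given an example $f$ for the model, consider

$$f(W^Tx)+\tfrac12\|x-WW^Tx\|^2.$$

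By induction, the iterates of (2.3) for this function are the images under $W$ of the model iterates, and $D_k$ acts on group $j$ as the $j$th entry of the model matrix. All the asserted properties carry over. □

## 3 A non terminating run on a circulant quadratic

In this section we construct gradients and steps first, and a function afterwards.

A *run* is a sequence $(D_k,g_k,u_k,\sigma_k)$, $k\ge k_0$, with $g_k\ne0$ and $\sigma_k>0$, subject to the following requirements. The memory is empty at $k_0$. With $s_k=\sigma_ku_k$ and $y_k=g_{k+1}-g_k$, relation (2.6) holds, and

$$u_k=-\frac{B_k^{-1}g_k}{g_k^TB_k^{-1}g_k},\qquad g_{k+1}^Tu_k=0.\tag{3.1}$$

Then $g_k^Tu_k=-1$ and $y_k^Ts_k=\sigma_k$. If a strongly convex function has gradients $g_k$ at points with $x_{k+1}-x_k=s_k$, these points are the iterates of the model algorithm with exact line searches.

The vector $w_k=B_k^{-1}g_k$ is given by the two-loop recursion, in which $j$ ranges over the stored pairs and $j_0$ is the oldest of them:

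$$\begin{aligned}v_k&=g_k,&\alpha_j&=u_j^Tv_{j+1},\qquad v_j=v_{j+1}-\alpha_jy_j,\\ w_{j_0}&=D_k^{-1}v_{j_0},\quad&w_{j+1}&=w_j+(\sigma_j\alpha_j-y_j^Tw_j)u_j.\end{aligned}\tag{3.2}$$

Set $d=2m+1$, so that $N=2d+1$. Label $2d$ coordinates by the integers modulo $2d$, and the last coordinate by $*$. *Block $k$* is the pair of coordinates $\{k,k+d\}$. It depends only on $k$ modulo $d$.

**Lemma 3.1.** *Put $u_{k_0-1}=0$. Suppose that (2.6) holds, that $\sigma_k>0$, that each $g_k\neq0$ is supported on block $k$, and that*

$$g_k^Tu_{k-1}=0,\qquad u_k=u_{k-1}-\frac{D_k^{-1}g_k}{\tau_k},\qquad\tau_k=g_k^TD_k^{-1}g_k.\tag{3.3}$$

*Then the sequence is a run.*

*Proof.* Since $m<d$, the stored vectors $u_j$ coincide on block $k$. Hence all $\alpha_j$ in (3.2) vanish. By disjointness of supports, $y_j^TD_k^{-1}g_k$ is $0$ for stored $j<k-1$ and is $\tau_k$ for $j=k-1$. Thus $B_k^{-1}g_k=D_k^{-1}g_k-\tau_ku_{k-1}$, and (3.1) follows. □

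We call such runs *sparse*. Neither (3.3) nor $p,q$ depends on $\sigma_k$ or on a positive factor in $D_k$. In constructing a sparse run we may therefore ignore $\gamma_k$ and choose the $\sigma_k$ freely. The next lemma extends sparse runs backwards.

**Lemma 3.2.** *Let a positive diagonal $D_{k+1}$, a vector $u_k$, and a nonzero $g_{k+1}$ supported on block $k+1$ be given. Prescribe $g_k$ in one of two ways:*

*(a) $g_k$ is a given vector on block $k$ with $g_k^Tu_k=-1$;*

*(b) $g_k=-D_kh/(h^TD_kh)$, where $h\ne0$ is the part of $u_k$ on block $k$.*

*Then (2.6), with $\gamma_k$ omitted, has a unique positive solution $D_k$, which depends smoothly on the data. The vector $u_{k-1}=u_k+D_k^{-1}g_k/\tau_k$ satisfies (3.3). In case (b), $u_{k-1}=u_k-h$.*

*Proof.* Put $\xi_i=\log D_k^{(i)}$ and

$$\varphi_i(\xi)=\log\big(1+(q_i-p_i)/4\big).\tag{3.4}$$

The equation prescribes $\xi+\varphi(\xi)$. It is enough to show that $\|\varphi'\|_\infty\le1/2$.

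Let a dot denote a derivative in a direction with $\|\dot\xi\|_\infty\le1$. If a probability vector is proportional to $(e^{\omega_i})$ on its support, the derivative of each entry is at most $\frac14\max|\dot\omega_i-\dot\omega_j|$ in modulus. This maximum is at most 2 for $p$, and also for $q$ in case (a).

For $q$ in case (b), up to constants, $\omega_i=\xi_i-2\log(h^TD_kh)$ on block $k$ and $\omega_i=-\xi_i$ on block $k+1$. The maximum is then at most 4. Therefore

$$|\dot\varphi_i|\le\tfrac13(|\dot p_i|+|\dot q_i|)\le\tfrac13\big(\tfrac12+1\big)=\tfrac12.$$

The assertions on $u_{k-1}$ follow by substitution. □

On $\mathbb R^{2d}$ let $Se_i=e_{i+1}$ be the cyclic shift, and let $J=S^d$.

**Proposition 3.3.** *There exist $\rho\in(0,1)$, a number $\gamma>\rho^{-2}$, a pd circulant matrix $A$, a positive diagonal matrix $D$ and vectors $g,u\in\mathbb R^{2d}$ with the following properties. The vector $g$ is supported on block 0, and no entry of $u$ vanishes. The sequences*

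$$g_k=\rho^kS^kg,\quad u_k=\rho^{-k}S^ku,\quad\sigma_k=\rho^{2k},\quad D_k=S^kDS^{-k}\qquad(k\in\mathbb Z)\tag{3.5}$$

*satisfy (3.3), (2.6) with $\gamma_k=\gamma$, and $y_k=As_k$. Moreover,*

$$-\rho^{2d}\le g_l^Tu_{-1}\le0\qquad(l\ge0).\tag{3.6}$$

*Proof.* By symmetry it suffices to verify the recurrences at $k=0$. Fix $r\in(1/2,1)$. For $\rho>0$ put $R=\rho^d$ and

$$g=\frac{e_0-re_d}{1-r^2},\qquad u=-\sum_{j=0}^{d-1}\rho^j(e_{-j}+re_{d-j}).$$

Then $g^Tu_0=-1$, $g^Tu_{-1}=0$, and

$$u_0-u_{-1}=(I-\rho S^T)u=-(1-Rr)e_0+(R-r)e_d.\tag{3.7}$$

Hence (3.3) holds exactly when this vector is parallel to $D^{-1}g$, that is, when

$$R=\frac{r(1+\delta)}{1+r^2\delta},\qquad\delta=\frac{D^{(0)}}{D^{(d)}}.\tag{3.8}$$

*Existence of $D$.* Let $\xi_i=\log D^{(i)}$, and define $\rho$ as a function of $\xi$ by (3.8). Define $\varphi(\xi)$ by (3.4), with $s_0=u$ and $y_0=(\rho S-I)g$. This is a continuous function with $|\varphi_i|\le\log(4/3)$. Equation (2.6) reads

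$$\xi_{i-1}-\xi_i=\log\gamma+\varphi_i(\xi),\qquad\log\gamma=-\frac1{2d}\sum_i\varphi_i(\xi).\tag{3.9}$$

The matrix $S-I$ is invertible on vectors of mean zero. Brouwer's theorem therefore gives a solution $\xi$ of mean zero, bounded independently of $r$. We then multiply $D$ by the scalar that makes $y_0^TD^{-1}y_0=\gamma$. This does not affect $\rho$ or (3.9).

*Proof that $\rho<1$.* Put $\ell_i=\xi_i-\xi_{i+d}$, $\ell=\max|\ell_i|$ and $\eta=-\log r$. In every block the moduli of the two entries of $u$ have ratio $r^{\pm1}$. The same holds for $y_0$ on blocks 0 and 1, and $y_0$ vanishes elsewhere. Since $|\tanh t|\le|t|$,

$$|p_i-p_{i+d}|\le\tfrac12(p_i+p_{i+d})(\ell+2\eta),$$

and likewise for $q$. By (3.9),

$$|\ell_{i-1}-\ell_i|\le\tfrac13\big(|p_i-p_{i+d}|+|q_i-q_{i+d}|\big).$$

Sum over $d$ consecutive indices and use $\ell_{i-d}=-\ell_i$. This gives $2\ell\le(\ell+2\eta)/3$, so $\ell\le2\eta/5$ and $r\delta<1$. By (3.8), $r<R<1$.

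*Proof that $\gamma\rho^2>1$.* We have $\log(1+t)\le t-t^2/3$ for $|t|\le1/4$. Also $\sum(q_i-p_i)=0$, and $q_{-1}=0$ because $d\ge3$. Hence

$$2d\log\gamma\ge\frac1{48}\sum_i(q_i-p_i)^2\ge\frac{p_{-1}^2}{48}.$$

The ratios between entries of $D$, and between entries of $u$, are bounded independently of $r$. So the right hand side is bounded away from zero. Since $\rho^d>r$, we obtain $\gamma\rho^2>1$ by fixing $r$ close enough to 1.

*The matrix $A$.* Put

$$A=\frac1{1-r^2}(I-\rho S)(I-\rho S^T)(I-rJ)\big((1-Rr)I-(R-r)J\big)^{-1}.$$

The matrix being inverted has eigenvalues $(1-R)(1+r)$ and $(1+R)(1-r)$. Thus $A$ is a product of commuting pd circulants. By (3.7), $Au=(\rho S-I)g$, which gives $As_k=y_k$.

Finally, let $l=i+jd$ with $0\le i<d$ and $j\ge0$. On block $i$ the vector $u_{-1}$ equals $-\rho^{d-i}(e_{i+d}+re_i)$. Hence $g_l^Tu_{-1}$ is $0$ for even $j$ and $-R^{j+1}$ for odd $j$. This proves (3.6). □

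We now turn (3.5) into a run with initially empty memory. Add the idle coordinate by setting $g_k^{(*)}=u_k^{(*)}=0$ and $D_k^{(*)}=\gamma^k$, and keep the terms with $k\ge0$.

Starting from $(D_0,g_0,u_{-1})$, apply Lemma 3.2(b) for $k=-1,\dots,-d$. Each application removes one block of $u$, so $u_{-d-1}=0$. We call these $d$ steps the *launch*. By Lemma 3.1 the result is a run starting at $k_0=-d$. This is the *reference run*, and we mark it by bars.

The launch reproduces $D_0$ only up to a positive factor. That factor disappears at the next step, because $\gamma_0D_0$ does not depend on it.

**Proposition 3.4.** *Omit the coordinate $*$. Put $Q(x)=\frac12x^TAx$, $\bar x_k=A^{-1}\bar g_k$ for $k\ge0$, and $\bar x_k=\bar x_{k+1}-\bar s_k$ for $k<0$. The numbers $\bar\sigma_{-1},\dots,\bar\sigma_{-d}$ can be chosen so that some strongly convex $\bar f\in C^\infty(\mathbb R^{2d})$ with bounded Hessian has these properties:*

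- *$\nabla\bar f(\bar x_k)=\bar g_k$ for all $k\ge-d$;*
- *$\bar f-Q$ is constant near the compact set $X=\{0\}\cup\{\bar x_k:k\ge0\}$;*
- *$\bar f(\bar x_k)-\bar f(\bar x_{k+1})>\bar\sigma_k/2$ for $k<0$.*

*Proof.* Give the points of $X$ the values and gradients of $Q$. Fix $\theta$ with $\max(1/2,\rho^{2d})<\theta<1$. Give $\bar x_k$, $k<0$, the gradient $\bar g_k$ and the value $f_k=f_{k+1}+\theta\bar\sigma_k$, where $f_0=Q(\bar x_0)$.

Let $k<0$. Let $\hat x$ be a later launch point or a point of $X$, with value $\hat f$ and gradient $\hat g$. The vector $\bar u_k$ is the restriction of $\bar u_{-1}$ to blocks $-d,\dots,k$. Hence $\hat g^T\bar u_k\ge-\rho^{2d}$, by (3.6) or by disjointness of supports. It follows that

$$\begin{aligned}\hat f-f_k-\bar g_k^T(\hat x-\bar x_k)&\ge(1-\theta)\bar\sigma_k-C,\\ f_k-\hat f-\hat g^T(\bar x_k-\hat x)&\ge(\theta-\rho^{2d})\bar\sigma_k-C,\end{aligned}$$

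where $C$ is independent of $\bar\sigma_k$ and $\hat x$. Choose $\bar\sigma_{-1},\bar\sigma_{-2},\dots$ successively so that both right hand sides are positive.

Subtract $\mu\|x\|^2/2$ from all the data, and enlarge $X$ to a compact neighbourhood $X'$. If $\mu>0$ and the enlargement are small, the strict inequalities persist and $Q_\mu=Q-\mu\|x\|^2/2$ is convex.

Take the supremum of the tangent planes of $Q_\mu$ at points of $X'$ and of the $d$ planes prescribed at the launch points. This function is convex and Lipschitz. It equals $Q_\mu$ on $X'$, and near each launch point it equals the prescribed plane.

Convolve it with an even nonnegative $C^\infty$ mollifier of small support, and add $\mu\|x\|^2/2$. The convolution preserves affine functions and changes $Q_\mu$ by an arbitrarily small constant. The result has the stated properties. □

## 4 Convergence to a nonstationary point

The reference run converges to the minimizer, since its idle variable is optimal from the beginning. In this section we perturb it so that $g_k^{(*)}$ has a nonzero limit.

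Let $A_\varepsilon=A\oplus\varepsilon$. The *state* at time $k\ge0$ is

$$Z_k=(D_k;\ g_{k-m},\dots,g_k;\ u_{k-m},\dots,u_{k-1};\ \sigma_{k-m},\dots,\sigma_{k-1}).$$

A step with *control* $b_k\in\mathbb R^N$ computes $u_k=-w_k/(g_k^Tw_k)$ from (3.2), then

$$\sigma_k=-\frac{(g_k+b_k)^Tu_k}{u_k^TA_\varepsilon u_k},\qquad g_{k+1}=g_k+b_k+\sigma_kA_\varepsilon u_k,\tag{4.1}$$

and then $D_{k+1}$ from (2.6). These formulas are smooth on a full neighbourhood of the reference state, also at $\varepsilon=0$.

They always give $g_{k+1}^Tu_k=0$. Conversely, any $\sigma_k$ and any $g_{k+1}\perp u_k$ are obtained with $b_k=g_{k+1}-g_k-\sigma_kA_\varepsilon u_k$. The choice $b_k=0$ is an exact line search on a quadratic with Hessian $A_\varepsilon$.

Put $T=S\oplus\sqrt\gamma$. The step is invariant under the substitution

$$\mathcal T:\quad(g,b)\mapsto(\rho Tg,\rho Tb),\quad u\mapsto\rho^{-1}T^{-T}u,\quad\sigma\mapsto\rho^2\sigma,\quad D\mapsto TDT^T,\quad\varepsilon\mapsto\gamma\varepsilon.$$

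Moreover $\bar Z_{k+1}=\mathcal T\bar Z_k$ for $k\ge m$. In the moving coordinates $z_k=\mathcal T^{-k}(Z_k-\bar Z_k)$, an uncontrolled step therefore has the form

$$z_{k+1}=F(z_k,\varepsilon\gamma^{-k})\qquad(k\ge m),\tag{4.2}$$

where $F$ is smooth, independent of $k$, and satisfies $F(0,\cdot)=0$. Let $E=\partial_zF(0,0)$.

Call the $*$ components of the vectors $g_j,u_j,b_j$ *odd* variables, and all other variables *even*. Reversing the sign of coordinate $*$ is a symmetry, so the two kinds decouple in the linearization about the reference run. By (3.2) and (4.1), at $\varepsilon=0$ the odd variations obey

$$\dot u_k^{(*)}=\dot u_{k-1}^{(*)}-\frac{\dot g_k^{(*)}}{\tau(\gamma\rho^2)^k}\quad(k\ge1),\qquad\dot g_{k+1}^{(*)}=\dot g_k^{(*)}+\dot b_k^{(*)},\tag{4.3}$$

where $\tau=g^TD^{-1}g$, with $g,D$ from Proposition 3.3.

Next we describe states that can be reached from an empty memory. Let $\pi=(D_0,g_0,u_{-1})$ range over the manifold of triples near the reference one such that $u_{-1}^{(*)}=0$, $g_0$ is supported on block 0, and $g_0^Tu_{-1}=0$.

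Lemma 3.2(b) attaches a launch to each $\pi$, smoothly, with the same numbers $\bar\sigma_k$. After the launch, perform $K=4m+1$ steps with controls $b=(b_0,\dots,b_{K-1})$. Write the result as

$$z_K=\Gamma_\varepsilon(\pi,b).$$

Let $\Gamma'$ be the derivative of $\Gamma_0$ at $(\bar\pi,0)$.

**Lemma 4.1.** *The range of $\Gamma'$ contains the range of $E^{K-m}$.*

*Proof.* Take $\varepsilon=0$ and any variation $\zeta$ of $z_m$. Its effect at time $K$ is $E^{K-m}\zeta$. The effects of the controls $b_m,\dots,b_{K-1}$ belong to the range of $\Gamma'$. It is therefore enough to find controls that steer $\zeta$ into that range.

If $\zeta$ is odd, use (4.3). Choose $\dot g_{m+1}^{(*)}$ so that $\dot u_{m+1}^{(*)}=0$, and take $\dot g_k^{(*)}=0$ afterwards. The variation of the state vanishes from time $2m+2\le K$ on.

Let $\zeta$ be even, and start from $z_m=t\zeta$. For $k\ge m$ choose the controls by the following rule:

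(R) $\sigma_k=\bar\sigma_k$, and $g_{k+1}$ is the vector on block $k+1$ that is orthogonal to $u_k$ and agrees with $\bar g_{k+1}$ in coordinate $k+1$.

This rule is smooth in $t$, and at $t=0$ it gives the reference run. We claim that (3.3) holds up to $O(t^2)$ for $k_1\le k\le K$, where $k_1=3m+1$.

Fix such a $k$, and let $k-m<j<k$. The gradients $g_{j-m},\dots,g_j$ are supported on their own blocks. None of these is block $k$, since $d>2m$. By (3.2), on block $k$ we thus have

$$u_j=\sum_{i=j-m}^{j-1}\beta_iu_i,\qquad\beta_{j-1}=1+O(t),\quad\beta_i=O(t)\quad(i<j-1).$$

The reference vectors $\bar u_i$ in this sum coincide on block $k$. Therefore $u_j=(\sum\beta_i)u_{j-1}+O(t^2)$ on that block.

Since $g_k^Tu_{k-1}=0$, it follows that $g_k^Tu_j=O(t^2)$ for every stored pair. All $\alpha_j$ in (3.2) are then $O(t^2)$, and the computation in Lemma 3.1 proves the claim.

Now take the data $(D_{k_1},g_{k_1},u_{k_1-1})$ obtained in this way. Extend them backwards to time 0 by Lemma 3.2(a), using $\sigma_k=\bar\sigma_k$ and $g_k=-\bar g_k/(\bar g_k^Tu_k)$, and then attach the launch. Extend them forwards by (3.3), (2.6) and (R).

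By Lemma 3.1 this gives a run with initially empty memory. It depends smoothly on $t$ and is the reference run at $t=0$. Its state at time $K$ is therefore $\Gamma_0(\pi(t),b(t))$ for a smooth curve through $(\bar\pi,0)$.

By the claim, the two sequences have the same $u_k,g_k,\sigma_k,D_{k+1}$ up to $O(t^2)$ from $k=k_1$ on. Their states at time $K=k_1+m$ thus have the same derivative at $t=0$. □

**Proposition 4.2.** *There is $\varepsilon>0$ such that, for every sufficiently small $a$, some run starting at $-d$ satisfies*

$$y_k=A_\varepsilon s_k\quad(k\ge K),\qquad g_k\to a\,e_*.$$

*As $a\to0$, these runs can be chosen so that $g_k$ and $s_k$ tend to $\bar g_k$ and $\bar s_k$, uniformly in $k$.*

*Proof.* Since $\gamma\rho^2>1$, we can choose $\nu$ with $(\rho\sqrt\gamma)^{-1}<\nu<1$ that is not the modulus of an eigenvalue of $E$. Let $\mathcal X$ be the Banach space of sequences $z=(z_k)_{k\ge K}$ with norm $\sup\nu^{-k}\|z_k\|$. Near $(\bar\pi,0,0)$ define

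$$\mathcal G_\varepsilon(\pi,b,z)=\Big(z_K-\Gamma_\varepsilon(\pi,b),\ \ \big(z_{k+1}-F(z_k,\varepsilon\gamma^{-k})\big)_{k\ge K},\ \ g_K^{(*)}+\varepsilon\sum_{k\ge K}\sigma_ku_k^{(*)}\Big).$$

Here $g_K$ is read from $z_K$, and $\sigma_k,u_k$ are read from $z_{k+1}$. The second component lies in $\mathcal X$ because $F(0,\cdot)=0$. The terms of the series are $(\rho/\sqrt\gamma)^k$ times a fixed polynomial in $z_{k+1}$.

Thus $\mathcal G_\varepsilon$ is $C^1$, it vanishes at $(\bar\pi,0,0)$, and its derivative there depends continuously on $\varepsilon$. We show that this derivative is onto for $\varepsilon=0$.

*Second component.* For any $(r_k)\in\mathcal X$, the equation $z_{k+1}-Ez_k=r_k$ has a solution in $\mathcal X$. On the spectral subspace of $E$ with moduli below $\nu$, take $z_k=\sum_{j=K}^{k-1}E^{k-1-j}r_j$. On the complementary spectral subspace, take $z_k=-\sum_{j\ge k}E^{k-1-j}r_j$.

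*First component.* Every vector is the sum of a vector in the range of $E^{K-m}$ and a vector annihilated by a power of $E$. By Lemma 4.1, the first summand is produced by varying $(\pi,b)$. The second is the initial value of a finitely supported solution of $z_{k+1}=Ez_k$. So the first component can be adjusted freely without changing the second.

*Third component.* Use odd controls in (4.3) to obtain

$$\dot g_1^{(*)}=-\sum_{k\ge2}(\gamma\rho^2)^{1-k},\qquad\dot g_k^{(*)}=1\quad(k\ge2).$$

Only $b_0$ and $b_1$ are needed. Since $\dot u_0^{(*)}=0$, we get $\dot u_k^{(*)}=\tau^{-1}\sum_{j>k}(\gamma\rho^2)^{-j}$ for $k\ge1$. In the moving coordinates both variations are $O((\rho\sqrt\gamma)^{-k})$, so they belong to $\mathcal X$. The derivative maps this variation to $(0,0,1)$.

Surjective operators form an open set, so we may fix a small $\varepsilon>0$ for which the derivative is still onto. By Graves' theorem [6], if a $C^1$ map between Banach spaces has surjective derivative at a point, it maps every neighbourhood of that point onto a neighbourhood of its image. Hence $\mathcal G_\varepsilon=(0,0,a)$ has solutions that tend to $(\bar\pi,0,0)$ as $a\to0$.

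Each such solution is a run with $y_k=A_\varepsilon s_k$ for $k\ge K$. In the first $2d$ coordinates, $g_k-\bar g_k=O(\rho^k\|z\|)$ for $k\ge K$. In the last coordinate,

$$g_k^{(*)}=a-\varepsilon\sum_{j\ge k}\sigma_ju_j^{(*)}.$$

These relations give the limit and the uniform convergence for $k\ge K$. The finitely many earlier terms depend continuously on $(\pi,b)$. □

*Proof of Theorem 2.1.* Take a run from Proposition 4.2 with small $a\ne0$. Put $x_k=A_\varepsilon^{-1}g_k$ for $k\ge K$, and $x_k=x_{k+1}-s_k$ for $k<K$. Then $x_k\to(a/\varepsilon)e_*$. As $a\to0$, the points $x_k$ tend uniformly to $(\bar x_k,0)$.

The points $\bar x_k$ are distinct and accumulate only at 0. Choose $C^\infty$ cutoff functions $\chi_k$, $-d\le k<K$, independent of $a$, with $\chi_k=1$ near $(\bar x_k,0)$. Take their supports compact, mutually disjoint, and disjoint from the closure of $\{(\bar x_j,0):j\ge K\}$. Writing $x=(x',x^{(*)})$, define

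$$f(x)=\bar f(x')+\frac\varepsilon2(x^{(*)})^2+\sum_{k=-d}^{K-1}\chi_k(x)\,l_k(x).$$

Choose the affine functions $l_k$ so that

- $\nabla f(x_k)=g_k$ for $-d\le k<K$;
- $f(x_k)-f(x_{k+1})=\sigma_k/2$ for $0\le k<K$;
- $l_k(x_k)=0$ for $k<0$.

The reference run satisfies these equations with $l_k=0$. Hence the coefficients of $l_k$ tend to zero with $a$. For small $a$, the function $f$ is therefore strongly convex with bounded Hessian.

Near the points $x_k$, $k\ge K$, and on a fixed ball around 0, it equals $\frac12x^TA_\varepsilon x$ plus a constant. Thus its minimizer is 0, and $\nabla f(x_k)=g_k$ for all $k$. The points $x_k$ are the iterates of the model algorithm with exact line searches, and their gradients tend to $ae_*\ne0$. This proves (i) and (ii) for the model.

Every step decreases $f$ by at least $\sigma_k/2=-g_k^Ts_k/2$. For $k<0$ this follows from the strict inequality in Proposition 3.4, and for $k\ge0$ equality holds. Together with $g_{k+1}^Ts_k=0$, this gives (iii). Renumbering the iterates and applying Proposition 2.2 completes the proof. □

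## 5 Convergence without the scaling factor

In this section the initial matrices follow the unscaled recursion of [4]:

$$D_0=I,\qquad\hat D_k=\Phi(D_k,s_k,y_k),\qquad D_{k+1}=\mathcal L_{\hat D_k}.\tag{5.1}$$

We use the relations $\operatorname{tr}\mathcal L_B=\operatorname{tr}B$ and $\det\mathcal L_B\ge\det B$ for pd $B$ [4, Proposition 5.2]. We also use the function $\psi(B)=\operatorname{tr}B-\log\det B-n\ge0$ of [1].

**Theorem 5.1.** *Let $f\in C^2(\mathbb R^n)$ satisfy $P\preceq\nabla^2f\preceq\kappa P$ for some pd $P\in\mathcal L$. Let $x_{k+1}=x_k-\lambda_kB_k^{-1}g_k$ satisfy (2.4), with $D_k$ given by (5.1). Suppose that either*

*(a) $B_k=\Phi_{k_-,k}(D_{k_-})$, or*

*(b) $B_k=\Phi_{k_-,k}(D_k)$ and all the projections $\Pi_i$ have rank 2.*

*Then there is $c\in(0,1)$, depending only on $m,\kappa,c_1,c_2$, such that, as long as the method has not reached the minimizer,*

$$f(x_k)-\min f\le(1-c)^{k/2}\big(f(x_0)-\min f\big)\qquad\text{for }k\ge\psi(P^{-1})/\kappa.$$

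*Proof.* By (2.2), the change of variables $x\mapsto P^{1/2}x$ commutes with the algorithm. It replaces $P$ by $I$ and $D_0$ by $P^{-1}$. Normalize each pair so that $y_j^Ts_j=1$. Then $\|s_j\|\le1$ and $\|y_j\|^2\le\kappa$. Put

$$a_j=s_j^TD_js_j,\qquad t_j=\frac{\|D_js_j\|^2}{a_j}\ge a_j,\qquad\Delta_j=\log\frac{\det D_{j+1}}{\det\hat D_j}\ge0.$$

Since $\det\hat D_j=\det D_j/a_j$,

$$\psi(D_{j+1})=\psi(D_j)+\|y_j\|^2-\omega_j,\qquad\omega_j=t_j-\log a_j+\Delta_j\ge1.$$

For $k$ as in the statement, it follows that $\sum_{j<k}\omega_j\le2\kappa k$.

Call $j$ *good* if $\omega_j\le4(m+1)\kappa$. At most $k/(2m+2)$ indices below $k$ are not good. Hence, for at least $k/2$ indices $i<k$, all of $i_-,\dots,i$ are good. Fix such an $i$, and let $C$ denote constants depending only on $m$ and $\kappa$.

For good $j$, the numbers $t_j,a_j,1/a_j,\Delta_j$ are at most $C$. Thus $\|D_js_j\|\le C$ and, by (2.2),

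$$\|D_{j+1}-D_j\|\le\|\hat D_j-D_j\|\le C.$$

The matrix $D_{j+1}^{-1}\hat D_j$ has trace $n$, again by (2.2). Its eigenvalues $\nu$ therefore satisfy $\sum(\nu-1-\log\nu)=\Delta_j\le C$. This gives

$$\hat D_j\succeq D_{j+1}/C.\tag{5.2}$$

Let $G_j$, $i_-\le j\le i$, be the successive matrices in the construction of $G_i=B_i$. We prove by induction that

$$G_j\succeq D_j/C,\qquad\|G_j-D_j\|\le C.\tag{5.3}$$

For $j=i_-$ this is trivial in case (a). In case (b), formula (2.2) gives $D_{j+1}\succeq D_j/2$ for all $j$. So (5.3) at $j=i_-$ follows from the bounds above.

If (5.3) holds at $j$, then

$$\|G_js_j\|\le C,\qquad s_j^TG_js_j\ge1/C.\tag{5.4}$$

Hence $\|G_{j+1}-G_j\|\le C$, which propagates the second inequality in (5.3). The identity

$$z^T\Phi(G,s_j,y_j)z=\min_t\,(z-ts_j)^TG(z-ts_j)+(y_j^Tz)^2$$

shows that $G_{j+1}\succeq\hat D_j/C$. With (5.2), this propagates the first inequality.

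By (5.4) at $j=i$, the cosine of the angle between $s_i$ and $-g_i$ is at least $1/C$. Conditions (2.4) and strong convexity now give

$$f(x_i)-f(x_{i+1})\ge\frac{c_1(1-c_2)}{\kappa C^2}\|g_i\|^2\ge\frac{2c_1(1-c_2)}{\kappa C^2}\big(f(x_i)-\min f\big).$$

The remaining steps do not increase $f$. □

In case (a), each pair is absorbed into the algebra when it leaves the memory. The choices $m=0$ and $m=1$ give the two $\mathcal LQN$ methods of [4].

Case (b) is exactly algorithm (2.3) with $\gamma_k=1$, and it includes the skew-circulant algebra of even order. For that algebra and $n\ge16m+12$, Theorems 2.1 and 5.1 show that inserting the scaling factor destroys global convergence.

## 6 Computational remarks

If $\mathcal L$ is diagonalized by a fast transform, all the methods above need $O(mn+n\log n)$ flops per step and $O(mn)$ memory locations. The convergent scheme (a) thus has the same order of cost as (2.3). The constant $c$ in Theorem 5.1 is independent of $n$, but the proof gives a very small value, and no comparison of practical speed is claimed.

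Theorem 2.1 rules out, for (2.3), a convergence theorem of the usual form, valid for all strongly convex functions and all Wolfe steps. It also rules out a uniform iteration bound near the starting point of the example. Indeed, with exact line searches each iterate depends continuously on $x_0$, so arbitrarily long stagnation occurs on open sets of starting points.

The theorem is a statement in exact arithmetic, and the function is quadratic only along the tail of the iteration. I have not proved that permanent failure occurs on an open set of starting points, or on a globally quadratic function from an empty memory. Nor does the example apply to a line search that accepts $\lambda_k=1$ whenever (2.4) allows it, as practical codes do. These questions remain open.
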